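\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\mc}{\mathcal}
\newcommand{\Nash}{\textup{\textsc{Nash}}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\poly}{poly}

\title{A Dichotomy for Manifolds of Bimatrix Games\\ Defined by a Rational Payoff Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several tractable families of bimatrix games have a common form. The row player's payoffs $a_{ij}$ are arbitrary, and the column player's payoffs are $b_{ij}=f(a_{ij},r_i,c_j)$, where $r_i$ and $c_j$ are attribute vectors of the row and the column. We determine the complexity of finding an exact Nash equilibrium, given the payoffs $a_{ij}$ and the attributes, for every fixed rational function $f$ over $\mathbb{Q}$ that depends on $a$ and is defined on an open box. The problem is solvable in polynomial time if $f$ has one of three explicit types, and it is PPAD-complete otherwise. The first type gives rank-1 games up to shifts and rescalings. The second gives games in which one player's action decides whether the payoffs are equal or opposite; we solve these by linear programming. The third gives games that always have a pure equilibrium.
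\end{abstract}

\section{Introduction}
Every finite game has a Nash equilibrium (NE) \cite{nash}, but finding one is PPAD-complete, even with two players \cite{dgp,cdt}. This has prompted a long search for classes of bimatrix games $(A,B)$ that can be solved efficiently. Zero-sum games ($B=-A$) and common-payoff games ($B=A$) are the classical examples. Rank-1 games, in which $\rank(A+B)\le1$, are a more recent one \cite{adsul}.

Heyman \cite{heyman} enlarged the last class to the manifold of all its positive affine transformations. An $m\times n$ game on this manifold satisfies
\begin{equation}\label{eq:heyman}
b_{ij}=-\gamma a_{ij}+w_j+v_i+\rho_i\kappa_j,\qquad \gamma>0.
\end{equation}
One matrix is free, and the other is obtained from it cell by cell, with the help of a few parameters per row and per column. Heyman pointed to nonlinear transformations and to other notions of equivalence as possible ways of going further.

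We ask how far one can go. Replace the right side of \eqref{eq:heyman} by an arbitrary rational function of $a_{ij}$ and of any fixed number of row and column parameters. Each choice defines a manifold of games with $mn+O(m+n)$ parameters. Which of these manifolds can be solved in polynomial time? We answer this question for all such functions that depend on $a_{ij}$, with the variables ranging over an open box.

\subsection{Prior Work}
Moulin and Vial \cite{mv} characterized the strategically zero-sum games, and Kontogiannis and Spirakis \cite{ks} studied them algorithmically. Heyman \cite{heyman} showed how to recognize the games \eqref{eq:heyman}, and Heyman and Gupta \cite{hg} minimized the rank of a game over all positive affine transformations. Tewolde and Conitzer \cite{tc} proved that these are the only cellwise transformations that preserve the equilibria of every game. Their theorem limits one method of solving games. It does not say which classes are hard.

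Kannan and Theobald \cite{kt} introduced the rank hierarchy, and Adsul et al.\ \cite{adsul} gave a polynomial time algorithm for rank one. Mehta \cite{mehta} proved PPAD-hardness for rank three. Hardness for rank two was announced by Chen and Paparas (see \cite{adsul}). We need that result, and include a short proof based on Mehta's reduction.

We also use the PPAD-hardness of quadratic min-max optimization. It was proved independently by Bernasconi, Castiglioni, Celli and Hollender \cite{bcch} and by Anagnostides, Panageas, Sandholm and Yan \cite{apsy}, building on \cite{bc}.

Each of these complexity results concerns a particular class. We know of no earlier classification of all classes of the above form.

\subsection{Our Contribution}
Theorem~\ref{thm:main} is a dichotomy for fixed rational laws $b=f(a,r,c)$ that depend on $a$ and are defined on an open box. It concerns exact equilibria, and the attributes are part of the input. Three types of law are solvable in polynomial time, and every other law is PPAD-complete.

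The theorem has three notable consequences.
\begin{enumerate}
\item If $\partial f/\partial a$ is negative everywhere, the only laws that escape PPAD-completeness give Heyman's manifold, or part of it, up to a rescaling of strategies.
\item A law that is not affine in $a$ escapes only if all of its games have pure equilibria.
\item There is one further tractable family, in which $\partial f/\partial a$ may change sign. It contains both the zero-sum and the common-payoff games, and it contains games whose rank stays linear in their size under every positive affine transformation. We have not seen it in the literature.
\end{enumerate}

The hardness proof magnifies a neighborhood of one point of the law. A game confined to that neighborhood is almost zero-sum or almost common-payoff. We add at most two rows and two columns with different attributes. Unless the law satisfies a functional equation, the Schur complement of this small block simulates a hard game. Solving the functional equations and examining the signs of their solutions leaves the three types.

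\subsection{Notation}
Vectors are columns, $\one$ is the all ones vector, $\e_j$ is the $j$th unit vector, and $\Delta_n$ is the probability simplex in $\R^n$. Inequalities between vectors are entrywise, and $\max z$ is the largest entry of $z$. We write $f_a=\partial f/\partial a$.

Each of our constructions starts from an instance of encoding length $L$ and has a scale parameter that is chosen last. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide positive factors between $2^{-\poly(L)}$ and $2^{\poly(L)}$. These factors may depend on $f$ but not on the scale parameter. A sufficiently small or large parameter therefore needs only polynomially many bits.

\section{Preliminaries}
A bimatrix game is a pair $A,B\in\R^{m\times n}$. Player 1 chooses a row and player 2 a column. We regard any nonzero nonnegative vector as a mixed strategy, by normalizing it.

\begin{definition}
A pair of mixed strategies $(x,y)$ is an NE of $(A,B)$ if $x$ is supported on the largest entries of $Ay$ and $y$ is supported on the largest entries of $B^\tr x$.
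\end{definition}

In a polymatrix game, each player's payoff is a sum of payoffs from bimatrix games against the other players. An $\varepsilon$-NE is a profile of probability vectors from which no player can gain more than $\varepsilon$ by deviating. The next two lemmas are standard (compare \cite{vs,ey}). They are proved in Appendix~\ref{app:aux}.

\begin{lemma}\label{lem:scale}
Let $D$ and $E$ be positive diagonal matrices, and let $u$ and $v$ be vectors. Then $(x,y)$ is an NE of $\big((A-\one u^\tr)E,\ D(B-v\one^\tr)\big)$ if and only if $(Dx,Ey)$ is an NE of $(A,B)$.
\end{lemma}

\begin{lemma}\label{lem:round}
There is a polynomial $\pi$ with the following property. In a rational polymatrix game of encoding length $L$, every $\varepsilon$-NE with $\varepsilon\le2^{-\pi(L)}$ is within distance $2^{\pi(L)}\sqrt\varepsilon$ of an NE. If the $\varepsilon$-NE is rational, an NE can be computed from it in polynomial time.
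\end{lemma}

Finding an NE of a rational bimatrix game is in PPAD \cite{pap}. We use three further results from the literature.

\begin{fact}[\cite{adsul}]\label{fact:rank1}
An NE of a rational game with $\rank(A+B)\le1$ can be computed in polynomial time.
\end{fact}

\begin{fact}[\cite{mehta}]\label{fact:fixp}
It is PPAD-hard to find an exact fixed point of a map $F:[0,1]^2\to[0,1]^2$ given by a circuit whose gates are rational constants, addition, multiplication by a rational constant, and $\max$.
\end{fact}

Let $\phi$ be a polynomial on $[0,1]^n$, and give each variable $z_k$ a sign $\sigma_k\in\{\pm1\}$. A point $z$ is \emph{$\varepsilon$-stationary} if $\sigma_k\,\partial_k\phi(z)\,(z'-z_k)\le\varepsilon$ for all $k$ and all $z'\in[0,1]$.

\begin{fact}[{\cite[Theorem 4.1]{bcch}; see also \cite[Corollary 1.3]{apsy}}]\label{fact:minmax}
Given a quadratic polynomial on $[0,1]^n$ with rational coefficients in $[-1,1]$, signs for its variables, and $\varepsilon>0$, it is PPAD-hard to find an $\varepsilon$-stationary point, even when $1/\varepsilon\le\poly(n)$.
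\end{fact}

\section{Problem Formulation and Main Results}
An \emph{open box} is a product of nonempty open intervals, which may be unbounded. A function on an open box is \emph{regular} if it is a quotient of polynomials with rational coefficients whose denominator has no zero on the box.

\begin{definition}
Let $\mc I\subseteq\R$, $\mc R\subseteq\R^{d_1}$ and $\mc C\subseteq\R^{d_2}$ be open boxes. A \emph{payoff law} is a regular function $f(a,r,c)$ on $\mc I\times\mc R\times\mc C$ with $f_a\not\equiv0$. Its manifold $\mc G_f$ consists of the games, of all sizes, of the form
\[
A=[a_{ij}],\qquad B=[f(a_{ij},r_i,c_j)],\qquad a_{ij}\in\mc I,\ r_i\in\mc R,\ c_j\in\mc C.
\]
In the problem $\Nash(f)$ we are given rational $a_{ij}$, $r_i$ and $c_j$, and must compute an exact NE of $(A,B)$.
\end{definition}

The law and its box are fixed. We call $r_i$ and $c_j$ the \emph{attributes} of row $i$ and column $j$. For $z=(a,c)\in\mc I\times\mc C$, we write $F_r(z)=f(a,r,c)$.

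\begin{definition}\label{def:types}
Consider representations
\begin{equation}\label{eq:normal}
f(a,r,c)=-\alpha(r)\beta(c)\,a+\alpha(r)w(c)+v(r)+\rho(r)\kappa(c),
\end{equation}
where $\alpha,v,\rho$ are regular on $\mc R$ and $\beta,w,\kappa$ are regular on $\mc C$. A payoff law has
\begin{description}
\item[Type I (scaled rank one)] if it has a representation with $\alpha\ge0$ on $\mc R$ and $\beta\ge0$ on $\mc C$;
\item[Type II (friend or foe)] if it has a representation with $\rho\kappa\equiv0$ in which at least one of the functions $\alpha,\beta$ is nonnegative everywhere;
\item[Type III (common ranking)] if $f_a\ge0$ everywhere and there are no $z,z',r,r'$ with
\begin{equation}\label{eq:disagree}
F_r(z)>F_r(z')\quad\text{and}\quad F_{r'}(z)<F_{r'}(z').
\end{equation}
\end{description}
\end{definition}

\begin{theorem}\label{thm:main}
Let $f$ be a payoff law. If $f$ has Type I, II or III, then $\Nash(f)$ is solvable in polynomial time. Otherwise, $\Nash(f)$ is PPAD-complete.
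\end{theorem}

Heyman's games \eqref{eq:heyman} lie on a manifold of Type I, with attributes $r=(\gamma,v,\rho)$ and $c=(w/\gamma,\kappa)$. The basic law of Type II is $f=ra$. Its manifold contains every game $(A,DA)$ with $D$ diagonal. If $A$ is an invertible $n\times n$ matrix and $D$ has $n/2$ entries equal to each of $\pm1$, then every positive affine transformation of this game has rank at least $n/2-2$.

The following laws on $\R^3$ show that similar formulas can fall on opposite sides of the dichotomy.
\begin{center}
\begin{tabular}{lll}
\toprule
Polynomial time & Type & PPAD-complete\\
\midrule
$-a+rc$ & I & $a+rc$\\
$-r^2a+c$ & I & $r^2a+c$\\
$ra$ & II & $rca$\\
$r(a+c)$ & II & $ra+c$\\
$a^3+c$ & III & $-a^3+c$\\
\bottomrule
\end{tabular}
\end{center}

\begin{cor}
Let $f$ be a payoff law for which $\Nash(f)$ is not PPAD-complete.
\begin{enumerate}
\item If $f_a<0$ everywhere, then a transformation as in Lemma~\ref{lem:scale} turns each game of $\mc G_f$ into a game of rank at most one.
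\item If $f$ is not affine in $a$, then every game of $\mc G_f$ has a pure NE.
\end{enumerate}
\end{cor}
\begin{proof}
In the first case $f$ has Type I or II with $\alpha\beta>0$, so $\alpha$ and $\beta$ are both positive. In the second case $f$ has Type III. Both conclusions are then established in the proof of Theorem~\ref{thm:alg}.
\end{proof}

\section{Proof of the Main Result}
In this section we show that a law of none of the three types is PPAD-hard. The algorithms follow in Section~\ref{sec:alg}.

\subsection{Three Hard Problems}
We reduce from three problems. The first two concern games that are close in rank to zero-sum games and to common-payoff games.

\begin{prop}\label{prop:sum}
It is PPAD-hard to find an NE of a rational game with $\rank(B+A)\le2$.
\end{prop}

\begin{prop}\label{prop:diff}
It is PPAD-hard to find an NE of a rational game with $\rank(B-A)\le1$.
\end{prop}

The third is the \emph{four-agent game}, a polymatrix game given by rational $N\times N$ matrices $M_{11}$, $M_{12}$, $M_{21}$ and $M_{22}$, where $N\ge2$. The agents choose $p,p',q,q'\in\Delta_N$. Agents $p$ and $q$ maximize, and agents $p'$ and $q'$ minimize, the function
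\begin{equation}\label{eq:four}
\Phi=p^\tr M_{11}q+p^\tr M_{12}q'+p'^\tr M_{21}q+p'^\tr M_{22}q'.
\end{equation}

\begin{prop}\label{prop:four}
It is PPAD-hard to find an NE of a four-agent game.
\end{prop}

The three propositions are proved in Appendix~\ref{app:hard}.

\subsection{Embedding a Game via a Schur Complement}
Let $\sigma\in\{\pm1\}$. A \emph{$k$-frame of sign $\sigma$} consists of rational attributes $r_0,\dots,r_k$ and $c_0,\dots,c_k$, real algebraic numbers $u_0,\dots,u_k\in\mc I$, and rational numbers $t_{ij}\in\mc I$ for $1\le i,j\le k$. We require that $f(u_j,r_0,c_j)$ be the same for all $j$, and that $\sigma f_a>0$ at all the points $(u_j,r_0,c_j)$ and $(u_0,r_i,c_0)$. Set
\begin{equation}\label{eq:frame}
v_i=f(u_0,r_i,c_0),\qquad \alpha_i=\frac{f_a(u_0,r_i,c_0)}{f_a(u_0,r_0,c_0)}>0,\qquad \beta_j=\sigma f_a(u_j,r_0,c_j)>0,
\end{equation}
and define $k\times k$ matrices $P$ and $Q$ by
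\[
P_{ij}=\beta_j(t_{ij}-u_j),\qquad Q_{ij}=\frac{f(t_{ij},r_i,c_j)-v_i}{\alpha_i}.
\]
The frame is \emph{good} if $Q-\sigma P$ is invertible and
\begin{equation}\label{eq:signs}
P\one<0<Q\one,\qquad P_{ij}>0>Q_{ij}\quad\text{for } i\ne j.
\end{equation}

\begin{lemma}\label{lem:embed}
If $f$ has a good $k$-frame of sign $\sigma$, then finding an NE of a rational game $(A^*,B^*)$ with $\rank(B^*-\sigma A^*)\le k$ reduces to $\Nash(f)$ in polynomial time.
\end{lemma}
\begin{proof}
By \eqref{eq:signs}, $P$ and $Q$ are strictly diagonally dominant and hence invertible. Therefore
\[
R=\sigma Q^{-1}-P^{-1}=Q^{-1}(\sigma P-Q)P^{-1}
\]
is invertible as well. Factor $B^*-\sigma A^*=S_0T_0$, where $S_0$ is $m\times k$ and $T_0$ is $k\times n$. Add a large constant to all entries of $S_0R^{-1}$ and of $T_0$ to obtain matrices $S$ and $T$ whose entries are at least $1$. Then, for some vectors $g$ and $h$,
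\[
SRT=B^*-\sigma A^*+\one g^\tr+h\one^\tr.
\]
Let $A_0=A^*-\sigma\one g^\tr-\sigma SP^{-1}T$. This choice gives
\begin{equation}\label{eq:schur}
A_0+\sigma SP^{-1}T=A^*-\sigma\one g^\tr,\qquad \sigma A_0+\sigma SQ^{-1}T=B^*+h\one^\tr.
\end{equation}

\textbf{The instance.} It has $m$ ordinary rows with attribute $r_0$ and $k$ special rows with attributes $r_1,\dots,r_k$. Likewise, it has $n$ ordinary columns with attribute $c_0$ and $k$ special columns. Each row and column inherits the numbers $v_i,\alpha_i$ or $u_j,\beta_j$ of its attribute. By Lemma~\ref{lem:scale} we may analyze the game
\[
\hat A=(A-\one u^\tr)\diag(\beta),\qquad \hat B=\diag(\alpha)^{-1}(B-v\one^\tr).
\]
This transformation scales all ordinary strategies of a player by the same factor.

Let $\theta>0$ be small. Put the numbers $t_{ij}$ in the special block of $A$, and choose the other entries to be rationals such that
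\[
\hat A=\begin{bmatrix}\theta^2A_0&-\sigma\theta S\\ \theta T&P\end{bmatrix}+O(\theta^3).
\]
These entries lie in $\mc I$ when $\theta$ is small. They can be computed in polynomial time, because the frame consists of fixed algebraic numbers. Outside the special block, Taylor's formula and \eqref{eq:frame} give $\hat B_{ij}=\sigma\hat A_{ij}+O(\hat A_{ij}^2)$. Thus
\[
\hat B=\begin{bmatrix}\sigma\theta^2A_0+O(\theta^3)&-\theta S+O(\theta^2)\\ \sigma\theta T+O(\theta^2)&Q\end{bmatrix}.
\]

\textbf{Its equilibria.} Write an NE of $(\hat A,\hat B)$ as $(x,\theta\xi)$ and $(y,\theta\eta)$, scaled so that $(x,\xi)$ and $(y,\eta)$ are probability vectors. The payoffs of the pure strategies are
\[
\begin{array}{lll}
&\text{ordinary}&\text{special}\\[2pt]
\text{rows:}&\theta^2\big(A_0y-\sigma S\eta+O(\theta)\big)&\theta\big(Ty+P\eta+O(\theta)\big)\\[2pt]
\text{columns:}&\theta^2\big(\sigma A_0^\tr x+\sigma T^\tr\xi+O(\theta)\big)\quad&\theta\big(Q^\tr\xi-S^\tr x+O(\theta)\big).
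\end{array}
\]
We make four observations.
\begin{enumerate}
\item If $\eta_j>0$, then $(Q^\tr\xi-S^\tr x)_j\ge-O(\theta)$. Every variable in this expression other than $\xi_j$ has coefficient $-\Omega(1)$. Hence $\xi_j>0$.
\item We have $y\ne0$. Otherwise, let $\eta_j\ge1/k$ be the largest entry of $\eta$. Special row $j$ is used by observation 1, so $(P\eta)_j\ge-O(\theta)$. But $(P\eta)_j\le\eta_j(P\one)_j=-\Omega(1)$.
\item We have $x\ne0$. Otherwise, the entries of $Q^\tr\xi$ sum to $\xi^\tr Q\one=\Omega(1)$. Some special column then beats all ordinary columns, contradicting observation 2.
\item Since an ordinary row is optimal, $(Ty+P\eta)_i\le O(\theta)$ for each $i$. Every variable here other than $\eta_i$ has coefficient $\Omega(1)$. Hence $\eta_i>0$, and so $\xi_i>0$.
\end{enumerate}
Each player therefore uses every special strategy and at least one ordinary strategy. Equating their payoffs gives
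\[
\eta=-P^{-1}Ty+O(\theta),\qquad \xi=(Q^{-1})^\tr S^\tr x+O(\theta).
\]
In particular, $x$ and $y$ have norm $\Omega(1)$. Substitute these expressions into the ordinary payoffs and use \eqref{eq:schur}. After normalization, $(x,y)$ is an $O(\theta)$-NE of $(A^*,B^*)$. Lemma~\ref{lem:round} turns it into an NE.
\end{proof}

\subsection{Nondecreasing Laws}
\begin{lemma}\label{lem:coop}
If $f_a\ge0$ everywhere and $f$ does not have Type III, then $\Nash(f)$ is PPAD-hard.
\end{lemma}
\begin{proof}
Take $z,z',r,r'$ as in \eqref{eq:disagree}. A nonzero regular function is nonzero on a dense open set. After a small perturbation, we may therefore assume that $z$ belongs to the set $\mc Z\subseteq\mc I\times\mc C$ on which $\partial_aF_r$ and $\partial_aF_{r'}$ are both positive. Being nonempty, $\mc Z$ is open and dense.

The open set
\[
\mc W=\{z'': F_r(z)>F_r(z''),\ F_{r'}(z)<F_{r'}(z'')\}
\]
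contains $z'$ and omits $z$. It therefore has a boundary point in $\mc I\times\mc C$, where one of the two inequalities becomes an equality. Choose $z''\in\mc W\cap\mc Z$ close to that point. If the first inequality is the one that becomes tight, lower the $a$-coordinate of $z$ slightly until $F_r(z)=F_r(z'')$. Otherwise, raise it slightly until $F_{r'}(z)=F_{r'}(z'')$. In both cases $z$ stays in $\mc Z$, and the other inequality stays strict.

After renaming, we have
\[
f(u_0,r_0,c_0)=f(u_1,r_0,c_1),\qquad f(u_0,r_1,c_0)<f(u_1,r_1,c_1),
\]
with $f_a>0$ at all four points. By the implicit function theorem, we may make $u_0$ and the four attributes rational and solve again for $u_1$, which is then algebraic. Choose a rational $t_{11}$ slightly below $u_1$. Then $P<0<Q$, so we have a good $1$-frame of sign $+1$. Now apply Lemma~\ref{lem:embed} and Proposition~\ref{prop:diff}.
\end{proof}

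\subsection{Laws That Decrease Somewhere}
\begin{lemma}\label{lem:comp}
Suppose that $f_a<0$ at a rational point $(u_0,r_0,c_0)$. Then $\Nash(f)$ is PPAD-hard, or $f$ has a representation \eqref{eq:normal} with
\begin{equation}\label{eq:base}
\alpha(r_0)=1,\qquad\beta(c_0)>0,\qquad\rho(r_0)=\kappa(c_0)=0.
\end{equation}
\end{lemma}
\begin{proof}
Let $u(c)$ be the analytic solution of $f(u(c),r_0,c)=f(u_0,r_0,c_0)$ near $c_0$ with $u(c_0)=u_0$. For $(r,c)$ in a small box around $(r_0,c_0)$, define $v(r)$, $\alpha(r)$ and $\beta(c)$ as in \eqref{eq:frame}, with $\sigma=-1$. Put
\[
\delta(a,r,c)=\frac{f(a,r,c)-v(r)}{\alpha(r)}+\beta(c)\big(a-u(c)\big).
\]
Any rational $r_1,r_2,c_1,c_2$ from the small box and any rational $t_{ij}\in\mc I$ give a $2$-frame of sign $-1$, with $u_j=u(c_j)$ and
\[
Q+P=[\delta(t_{ij},r_i,c_j)].
\]

Conditions \eqref{eq:signs} hold on a nonempty open set of these parameters. Indeed, take $r_i=r_0$, $c_j=c_0$, $t_{11}=t_{22}=u_0-2\tau$ and $t_{12}=t_{21}=u_0+\tau$ for small $\tau>0$. Then $P$ has the required signs and $Q=-P+O(\tau^2)$.

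The function $\det(Q+P)$ is analytic in the parameters. If it is not identically zero, it is nonzero at a rational point of this open set. That point gives a good frame, and Lemma~\ref{lem:embed} and Proposition~\ref{prop:sum} prove hardness.

Otherwise, we have the identity
\[
\delta(t_{11},r_1,c_1)\,\delta(t_{22},r_2,c_2)=\delta(t_{12},r_1,c_2)\,\delta(t_{21},r_2,c_1).
\]
If $\delta\not\equiv0$, fix all variables except $t_{11},r_1,c_1$ so that $\delta(t_{22},r_2,c_2)\ne0$. This shows that $\delta$ is a function of $r$ times a function of $c$, which is also true if $\delta\equiv0$. On the small box,
\[
f=-\alpha\beta a+\alpha w+v+\alpha\delta,\qquad\text{where } w=\beta u.
\]

It remains to extend this formula to the whole domain. It shows that $f_{aa}$ vanishes on an open set, so $f$ is affine in $a$ everywhere. The formulas that define $\alpha$ and $v$ are regular on all of $\mc R$. Since $f$ is affine in $a$,
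\[
\beta(c)=-f_a(u_0,r_0,c),\qquad w(c)=f(u_0,r_0,c)+\beta(c)u_0-v(r_0),
\]
and these expressions are regular on all of $\mc C$. The regular function $h=f+\alpha\beta a-\alpha w-v$ agrees with $\alpha\delta$ on an open set. It is therefore independent of $a$, and it satisfies $h(r,c)h(r',c')=h(r,c')h(r',c)$ everywhere. Hence $h=\rho\kappa$ with regular factors; we take both factors to be zero if $h\equiv0$. Finally, $\delta(u(c),r_0,c)=0$ and $\delta(u_0,r,c_0)=0$, which gives $\rho(r_0)=\kappa(c_0)=0$.
\end{proof}

\subsection{When Both Factors Change Sign}
In the next case, the restriction of the law to any box on which $f_a$ has no zero is tractable. The hardness comes from combining four such boxes.

\begin{lemma}\label{lem:both}
Suppose that $f$ has a representation \eqref{eq:normal} in which $\rho\kappa\equiv0$ and each of $\alpha$ and $\beta$ takes both positive and negative values. Then $\Nash(f)$ is PPAD-hard.
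\end{lemma}
\begin{proof}
Choose rational $r_1,r_2,c_1,c_2$ such that $\alpha_s=\alpha(r_s)$ and $\beta_t=\beta(c_t)$ satisfy $\alpha_1>0>\alpha_2$ and $\beta_1<0<\beta_2$. Choose rational $a_1,a_2\in\mc I$ with $w(c_1)-\beta_1a_1\ne w(c_2)-\beta_2a_2$.

Consider the $2\times2$ game with these attributes in which both rows of $A$ equal $(a_1,a_2)$. Player 2 strictly prefers a different column in each row. Slightly lower the entries of $A$ in the two preferred cells, keeping them rational. The resulting game $([a_{st}],[b_{st}])$ has a cycle of strict best responses. It therefore has a unique NE $(X,Y)$, which is completely mixed.

Given a four-agent game, take $N$ rows with each attribute $r_s$ and $N$ columns with each attribute $c_t$. For small $\theta>0$, the blocks of our instance are
\[
A_{st}=a_{st}\one\one^\tr+\frac{\theta}{\alpha_sX_sY_t}M_{st},\qquad B_{st}=b_{st}\one\one^\tr-\frac{\theta\beta_t}{X_sY_t}M_{st}.
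\]
In any NE, the total probabilities of the blocks form an $O(\theta)$-NE of the $2\times2$ game. By Lemma~\ref{lem:round}, they are within $O(\sqrt\theta)$ of $(X,Y)$.

Let $p,p'$ be the conditional distributions on the two row blocks, and let $q,q'$ be those on the two column blocks. Up to a constant for each block, the payoffs in row block $s$ and in column block $t$ are
\[
\frac{\theta}{\alpha_sX_s}\big(M_{s1}q+M_{s2}q'+O(\sqrt\theta)\big)
\quad\text{and}\quad
-\frac{\theta\beta_t}{Y_t}\big(M_{1t}^\tr p+M_{2t}^\tr p'+O(\sqrt\theta)\big).
\]
The leading factors are positive for index $1$ and negative for index $2$. Thus $(p,p',q,q')$ is an $O(\sqrt\theta)$-NE of the four-agent game. Apply Lemma~\ref{lem:round} and Proposition~\ref{prop:four}.
\end{proof}

\subsection{Completing the Classification}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
The matrix $B$ can be computed in polynomial time, so $\Nash(f)$ is in PPAD. The three types are solved in Theorem~\ref{thm:alg} below. Suppose that $f$ has none of them.

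If $f_a\ge0$ everywhere, Lemma~\ref{lem:coop} applies. Otherwise, by Lemma~\ref{lem:comp}, we may assume \eqref{eq:normal} and \eqref{eq:base}.

\textbf{Case $\rho\kappa\equiv0$:} Since $f$ does not have Type II, both $\alpha$ and $\beta$ take negative values. By \eqref{eq:base} they also take positive values, so Lemma~\ref{lem:both} applies.

\textbf{Case $\rho\kappa\not\equiv0$:} If $\alpha\beta\ge0$ everywhere, then \eqref{eq:base} gives $\alpha\ge0$ and $\beta\ge0$, and $f$ has Type I. Hence $f_a=-\alpha\beta$ is positive on some smaller open box. The restriction of $f$ to this box is a payoff law, and its instances are instances of $\Nash(f)$. By Lemma~\ref{lem:coop}, it suffices to find \eqref{eq:disagree} inside the smaller box.

The rational functions $\rho/\alpha$ and $\kappa$ are nonzero, and they vanish at $r_0$ and $c_0$ respectively. So neither is constant on any open set. Choose $r,r'$ in the smaller box and a number $\tau$ with
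\[
\rho(r)/\alpha(r)<\tau<\rho(r')/\alpha(r').
\]
Fix $z=(a,c)$ in the smaller box, and choose $c'$ close to $c$ with $\kappa(c')\ne\kappa(c)$. Since $\beta(c)\ne0$, there is an $a'$ close to $a$ such that $-\beta a+w+\tau\kappa$ takes the same value at $z$ and at $z'=(a',c')$. Then
\[
F_r(z)-F_r(z')=\alpha(r)\Big(\frac{\rho(r)}{\alpha(r)}-\tau\Big)\big(\kappa(c)-\kappa(c')\big),
\]
and the same formula holds for $r'$. The sign of $\alpha$ is constant on the smaller box, so the two differences have opposite signs.
\end{proof}

\section{Algorithms for the Three Types}\label{sec:alg}
We begin with the core of Type II. The method solves one linear program per pure strategy, as Conitzer and Sandholm \cite{cs} do for optimal commitment. Here the dual solution of the best program completes an NE.

\begin{lemma}\label{lem:friend}
Suppose that each row of $B$ equals the corresponding row of $A$ or its negative. If $A$ is rational, an NE of $(A,B)$ can be computed in polynomial time.
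\end{lemma}
\begin{proof}
Write $A_i$ for row $i$ of $A$. Call $i$ a \emph{friend} if $B_i=A_i$, and a \emph{foe} otherwise. For each friend $i$, solve the linear program
\[
\text{maximize } A_iy\quad\text{subject to}\quad y\in\Delta_n\ \text{ and }\ A_hy\le A_iy\ \text{ for all foes } h.
\]
If none of these programs is feasible, a friend is never a best response. Then any NE of the zero-sum game on the foe rows is an NE of $(A,B)$.

Otherwise, let $i$ be a friend whose program has the largest value, and let $y$ be an optimal solution. No foe earns more than $A_iy$ against $y$. If a friend $i'$ earned more, then $y$ would be feasible for the program of $i'$, with a larger value. Hence $i$ is a best response to $y$.

By duality there are multipliers $\mu_h\ge0$, positive only when $A_hy=A_iy$, such that $y$ maximizes over $\Delta_n$ the linear function
\[
A_i+\sum_h\mu_h(A_i-A_h).
\]
This row vector equals $x^\tr B$ for $x=(1+\sum_h\mu_h)\e_i+\sum_h\mu_h\e_h$. Every row in the support of $x$ is a best response to $y$, so $(x,y)$ is an NE.
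\end{proof}

\begin{theorem}\label{thm:alg}
If a payoff law $f$ has Type I, II or III, then $\Nash(f)$ is solvable in polynomial time.
\end{theorem}
\begin{proof}
\textbf{Types I and II:} Evaluating the functions in \eqref{eq:normal} at the attributes gives rational vectors with
\[
B=-\diag(\alpha)A\diag(\beta)+\alpha w^\tr+v\one^\tr+\rho\kappa^\tr.
\]
Replacing the zero entries of $\alpha$ and $\beta$ by a small $\theta>0$ changes $B$ by $O(\theta)$. By Lemma~\ref{lem:round}, we may thus assume that there are no zero entries. Let $u_j=w_j/\beta_j$. By Lemma~\ref{lem:scale}, it suffices to solve
\[
\hat A=(A-\one u^\tr)\diag(|\beta|),\qquad\hat B=\diag(|\alpha|)^{-1}(B-v\one^\tr).
\]
These matrices satisfy
\[
\hat B=-\diag(\sgn\alpha)\,\hat A\,\diag(\sgn\beta)+\diag(|\alpha|)^{-1}\rho\kappa^\tr.
\]
For Type I we get $\rank(\hat A+\hat B)\le1$, and Fact~\ref{fact:rank1} applies. For Type II with $\beta>0$, Lemma~\ref{lem:friend} applies. For Type II with $\alpha>0$, it applies after the players are exchanged.

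\textbf{Type III:} For each column $j$, let $z_j=(\max_ia_{ij},\,c_j)$. Choose a column $j$ that maximizes $\sum_iF_{r_i}(z_j)$. We claim that $F_{r_i}(z_j)\ge F_{r_i}(z_l)$ for all $i$ and $l$. If one row strictly preferred $z_l$, then every row would weakly prefer it, because \eqref{eq:disagree} is excluded. This would contradict the choice of $j$.

Now let $i$ maximize $a_{ij}$. Since $f_a\ge0$, we have $b_{ij}=F_{r_i}(z_j)\ge F_{r_i}(z_l)\ge b_{il}$ for every $l$. Hence $(i,j)$ is a pure NE.
\end{proof}

\section{Conclusion}
We have classified the manifolds of bimatrix games that are defined by a rational payoff law on an open box. Three explicit types can be solved in polynomial time when the attributes are given, and all others are PPAD-complete.

The theorem concerns exact equilibria, and our reductions use exponentially small perturbations. The classification at inverse polynomial accuracy remains open. It should have more tractable cases, since games of fixed rank admit approximation schemes \cite{kt}. It also remains open to classify implicit laws $g(a,b,r,c)=0$, where different cells may use different branches.

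\appendix
\section{Proofs of Auxiliary Lemmas}\label{app:aux}
\begin{proof}[Proof of Lemma~\ref{lem:scale}]
The vectors $(A-\one u^\tr)Ey$ and $A(Ey)$ differ by a multiple of $\one$. So do $(B-v\one^\tr)^\tr Dx$ and $B^\tr(Dx)$. Multiplication by $D$ or $E$ does not change supports.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Introduce a variable for each player's value. For a pure strategy $i$, let $s_i$ be its owner's value minus the payoff of $i$ against the profile $x$. Let $\mc P$ be the polyhedron on which $x$ is a mixed profile and $s\ge0$.

An $\varepsilon$-NE, together with its best response values, is a point of $\mc P$ with $x_is_i\le\varepsilon$ for all $i$. For each $i$, select whichever of $x_i$ and $s_i$ is smaller at this point. Let $\ell$ be the sum of the selected linear functions. Then $\ell\ge0$ on $\mc P$, every zero of $\ell$ in $\mc P$ is an NE, and $\ell\le L\sqrt\varepsilon$ at the given point.

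The minimum of $\ell$ on $\mc P$ is a rational number with $\poly(L)$ bits. It is therefore zero when $\pi$ is large enough, and linear programming finds a minimizer. Hoffman's error bound \cite{hoffman}, whose constant is $2^{\poly(L)}$ by Cramer's rule, gives the distance estimate.
\end{proof}

\section{Proofs for the Three Hard Problems}\label{app:hard}
\subsection{Games Whose Sum Has Rank Two}
Following Mehta \cite{mehta}, we evaluate a circuit by a linear program with rapidly decreasing weights. We first make all constant terms equal, so that the passage from the program to a game does not increase the rank.

\begin{proof}[Proof of Proposition~\ref{prop:sum}]
Let $F$ be as in Fact~\ref{fact:fixp}, with input $\lambda\in[0,1]^2$. Using $\max(g,h)=g+\max(0,h-g)$, rewrite the circuit as a sequence of values $z_1,\dots,z_n$. The sequence begins with $z_1=1$, $z_2=\max(0,\lambda_1)$ and $z_3=\max(0,\lambda_2)$. Each later value is the positive part of an affine function of earlier values. The sequence ends with
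\begin{align*}
z_{n-3}&=\max(0,1-F_1),& z_{n-1}&=\max(0,1-z_{n-3}),\\
z_{n-2}&=\max(0,1-F_2),& z_n&=\max(0,1-z_{n-2}),
\end{align*}
so that $(z_{n-1},z_n)=F(\lambda)$. By using multiples of $z_1$, we can make every constant term equal to $1$. Thus $z=\max(0,\one+Gz+\lambda_1\e_2+\lambda_2\e_3)$, where $G$ is strictly lower triangular and has polynomial encoding length.

Let $C=\e_2\e_{n-1}^\tr+\e_3\e_n^\tr$. In any solution of
\begin{equation}\label{eq:circuit}
z=\max(0,\one+Gz+Cz),
\end{equation}
the point $(z_{n-1},z_n)$ lies in $[0,1]^2$ and is fixed by $F$.

Choose positive weights with $\gamma_k>2\sum_{l>k}|G_{lk}|\gamma_l$, let $\Gamma=\diag(\gamma)$, and set
\[
A=\Gamma^{-1}(I-G)^\tr,\qquad B=-\Gamma^{-1}(I-G-C)^\tr.
\]
Then $A+B=\Gamma^{-1}C^\tr$ has rank two. Let $(x,y)$ be an NE, and let $U=\max Ay$. The last index in the support of $y$ shows that $U>0$. For every $k$,
\[
y_k\le U\gamma_k+\sum_{l>k}G_{lk}y_l,
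\]
with equality if $x_k>0$. Backward induction gives $y_l\le2U\gamma_l$ for all $l$, so the sum has absolute value less than $U\gamma_k$. Hence $x_k>0$ implies $y_k>0$.

Let $z=\Gamma^{-1}x$, and let $V$ be the smallest entry of $(I-G-C)z$. Entry $k$ equals $V$ whenever $y_k>0$, and hence whenever $z_k>0$. Therefore $z=\max(0,V\one+Gz+Cz)$. If $V\le0$, the last two equations give $z_{n-1}=z_n=0$. Then $Cz=0$, and forward induction gives $z=0$, which is impossible. So $V>0$, and $z/V$ solves \eqref{eq:circuit}.
\end{proof}

\subsection{Four-Agent Games}
Two-team games with four players are shown to be hard in \cite{bcch,apsy}. We need the special case \eqref{eq:four}, in which the interaction graph is bipartite. We derive it using a staircase approximation of the kind used in \cite{bcch} and the usual hide-and-seek gadget \cite{dgp,cdt}.

\begin{proof}[Proof of Proposition~\ref{prop:four}]
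Take $\phi$ and $\varepsilon$ from Fact~\ref{fact:minmax}. Write $\phi(z)=h(z)+\frac12\sum_\ell\lambda_\ell\,\ell(z)^2$, where $h$ is affine, each $\ell$ has the form $(z_i+z_j)/2$ with $i\le j$, and each $\lambda_\ell$ is nonzero. Then $\Lambda=\sum_\ell|\lambda_\ell|$ is polynomially bounded. Let $G=\lceil8\Lambda/\varepsilon\rceil+1$. For each $\ell$ and each $g\in\{1,\dots,G\}$, introduce a variable $t_{\ell g}\in[0,1]$ with sign $\sgn\lambda_\ell$. Define
\[
\psi(z,t)=h(z)+\sum_{\ell,g}\frac{\lambda_\ell}{G}\,t_{\ell g}\Big(\ell(z)-\frac gG\Big).
\]

Let $\delta$ be the smallest of $\varepsilon/2$ and the numbers $|\lambda_\ell|/G^3$. At a $\delta$-stationary point of $\psi$, we have $t_{\ell g}\ge1-1/G$ if $g\le G\ell(z)-1$, and $t_{\ell g}\le1/G$ if $g\ge G\ell(z)+1$. Hence $|\frac1G\sum_gt_{\ell g}-\ell(z)|\le4/G$. The derivatives of $\psi$ and $\phi$ in each $z_k$ then differ by at most $4\Lambda/G\le\varepsilon/2$, so $z$ is $\varepsilon$-stationary for $\phi$. It remains to find a $\delta$-stationary point of $\psi$.

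Assign the $z$-variables of signs $+1$ and $-1$ to agents $p$ and $p'$, and the $t$-variables of signs $+1$ and $-1$ to $q$ and $q'$. Add dummy variables so that each agent owns $d$ of them. An agent's pure strategies are the pairs $(k,b)$ with $1\le k\le d$ and $b\in\{0,1\}$. Let $m_k(p)=p_{k0}+p_{k1}$, and similarly for the other agents. Define $(\hat z,\hat t)$ by giving the $k$th variable of $p$ the value $d\,p_{k1}$, and similarly for the others. For large $K$, let
\[
\Phi=\psi(\hat z,\hat t)+K\sum_k\big(m_k(p)m_k(q')+m_k(q)m_k(p')\big).
\]
This function is affine in $(p,p')$ and affine in $(q,q')$. On the product of the simplices, it can therefore be written in the form \eqref{eq:four}.

Consider an NE. For some $\gamma=O(1/K)$, which we may take below $1/d$, agent $p$ uses only indices $k$ with $m_k(q')\ge\max_lm_l(q')-\gamma>0$. Likewise, agent $q'$ uses only indices with $m_k(p)\le\min_lm_l(p)+\gamma$. The heaviest index of $p$ is thus used by $q'$, so all $m_k(p)$ are within $\gamma$ of each other. Then $p$ uses every index, so all $m_k(q')$ are within $\gamma$ of each other too. The same argument applies to $q$ and $p'$.

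Define $(z,t)$ by giving the $k$th variable of $p$ the value $p_{k1}/m_k(p)$, and similarly for the others. This point is within $O(1/K)$ of $(\hat z,\hat t)$. Comparing the strategies $(k,0)$ and $(k,1)$ shows that it satisfies the stationarity conditions exactly if the derivatives are evaluated at $(\hat z,\hat t)$. It is therefore $\delta$-stationary when $K$ is large.
\end{proof}

\subsection{Games Whose Difference Has Rank One}
A common-payoff game always has a pure NE. We first show that changing one entry can remove every NE except a completely mixed one.

\begin{lemma}\label{lem:basegame}
In time polynomial in $n$, one can construct a rational $n\times n$ matrix $C_n$ with entries in $[-1,1]$ such that the game $(C_n-\e_n\e_n^\tr,\ C_n+\e_n\e_n^\tr)$ has a unique NE, and this NE is completely mixed.
\end{lemma}
\begin{proof}
Let $C_1=0$. Given $C_n$, put
\[
g=\one+\e_n,\qquad D=\diag\big(1/(10+g_i)\big),\qquad s=Dg,\qquad C'=C_n+\e_n\one^\tr-\one\e_n^\tr,
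\]
and define
\[
C_{n+1}=\begin{bmatrix}DC'D&-s\\ s^\tr&0\end{bmatrix}.
\]
The entries of $s$ lie in $[1/11,1/6]$, and those of $DC'D$ have absolute value at most $2/121$. Each step multiplies a common denominator by at most a constant.

Let $(x,\xi),(y,\eta)\in\Delta_{n+1}$ be an NE of the new game. Strict best responses give the implications
\[
\eta=0\ \Rightarrow\ \xi=1\ \Rightarrow\ \eta=1\ \Rightarrow\ \xi=0\ \Rightarrow\ \eta=0.
\]
Hence $0<\xi,\eta<1$, and the equilibrium payoffs are $U=s^\tr y-\eta$ and $V=\xi-s^\tr x$. Eliminate $\eta$ and $\xi$, and use $\one-s=10D\one$. The payoffs of the first $n$ rows minus $U$, and of the first $n$ columns minus $V$, become
\[
D\big[(C'-gg^\tr)Dy-10U\one\big]\qquad\text{and}\qquad D\big[(C'+gg^\tr)^\tr Dx-10V\one\big].
\]
So $(Dx,Dy)$ is an NE of $(C'-gg^\tr,\ C'+gg^\tr)$. This game has the same equilibria as the game of size $n$, because
\begin{align*}
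C'-gg^\tr&=C_n-\e_n\e_n^\tr-\one(\one+2\e_n)^\tr,\\
C'+gg^\tr&=C_n+\e_n\e_n^\tr+(\one+2\e_n)\one^\tr.
\end{align*}
By induction, $x$ and $y$ are positive and determined up to scale. They determine $V$ and $U$, and hence $\xi$ and $\eta$, homogeneously. Normalization fixes the scales.
\end{proof}

We now add strategies that are mixtures close to this NE and perturb their payoffs. This device comes from the theory of strategic stability \cite{km,gw}.

\begin{proof}[Proof of Proposition~\ref{prop:diff}]
We reduce from the four-agent game.

\textbf{Step 1: a common objective.} Let $\mu=(p',\zeta)$ and $\nu=(q',\chi)$ range over $\R^N\times\R^N$, and let $p,q\in\Delta_N$. Define
\[
J=\begin{bmatrix}M_{22}&I\\ I&0\end{bmatrix},\qquad
\Psi_0=p^\tr M_{11}q+p^\tr M_{12}q'+p'^\tr M_{21}q-\max\zeta-\max\chi,
\]
and
\[
\Psi=\mu^\tr J\nu+\Psi_0=\Phi+(p'^\tr\chi-\max\chi)+(\zeta^\tr q'-\max\zeta).
\]
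Suppose that each of $(p,\mu)$ and $(q,\nu)$ maximizes $\Psi$ over $\Delta_N\times\R^{2N}$ when the other is held fixed. We claim that $(p,p',q,q')$ is then an NE of the four-agent game.

Optimality in $p'$ gives $\chi=-(M_{21}q+M_{22}q')$. Optimality in $\chi$ says that $p'$ is a subgradient of $\max$ at $\chi$, that is, a probability vector supported on the largest entries of $\chi$. So $p'$ minimizes $\Phi$ over $\Delta_N$. The same argument applies to $q'$, and $p$ and $q$ clearly maximize $\Phi$. This proves the claim.

\textbf{Step 2: coordinates.} Let $(A^\circ,B^\circ)$ be the game of Lemma~\ref{lem:basegame} with $n=2N+3$, and let $(x^*,y^*)$ be its NE, which linear programming finds. Let $\mc T=\{z:\one^\tr z=0\}$ and $\mc T_0=\{z\in\mc T:z_n=0\}$.

The form $x^\tr A^\circ y$ is nondegenerate on $\mc T$. Otherwise, some nonzero $z\in\mc T$ would have $A^\circ z$ parallel to $\one$, and moving $y^*$ slightly along $z$ would give a second NE. The form therefore has rank at least $n-3=2N$ on $\mc T_0$. By Gaussian elimination, find $n\times2N$ matrices $X$ and $Y$ with columns in $\mc T_0$ such that $X^\tr A^\circ Y=J$.

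Since $J$ is invertible, there are $n\times2$ matrices $X'$ and $Y'$ such that the columns of $[X\ X']$ and of $[Y\ Y']$ are bases of $\mc T$, and
\[
X'^\tr A^\circ Y=0,\qquad X^\tr A^\circ Y'=0.
\]
The last rows of $X$ and $Y$ vanish, so all three matrix equations also hold with $B^\circ$ in place of $A^\circ$.

\textbf{Step 3: the game.} Let $H$ be large, and let
\[
Z=\{0,\one,-\one,-\e_1,\dots,-\e_N\}\subset\R^N,\qquad Z'=\{\pm\e_1,\pm\e_2\}\subset\R^2.
\]
Player 1 keeps the $n$ old rows, each of which stands for itself. There is also a new row for every triple $(p,\mu,\omega)$ in which $p$ is a vertex of $\Delta_N$, $\mu\in H^2(Z\times Z)$ and $\omega\in H^2Z'$. This row stands for
\[
x^*+\lambda H^{-2}(X\mu+X'\omega).
\]
New columns $(q,\nu,\omega')$ are defined in the same way from $y^*$, $Y$ and $Y'$. The number $\lambda>0$ does not depend on $H$, and it is chosen so that all these points lie in $\Delta_n$. The convex hull of the points for the new rows contains a ball of radius $\Omega(1)$ around $x^*$ in $x^*+\mc T$. The same holds for the columns.

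Let $W=H^4/\lambda^2$. If the chosen row and column stand for $x$ and $y$, the players receive $Wx^\tr A^\circ y$ and $Wx^\tr B^\circ y$ respectively. In addition, both players receive $H^3$ for each of the two chosen strategies that is new. If both strategies are new, both players also receive $\Psi_0$, which is $O(H^2)$. The two payoffs differ by $2Wx_ny_n$, so $\rank(B-A)\le1$.

\textbf{Step 4: only new strategies are used.} Take an NE, and let $\bar x,\bar y\in\Delta_n$ be the averages of the points for which its strategies stand. The old strategies are available as deviations, so $(\bar x,\bar y)$ is an $O(1/H)$-NE of $(A^\circ,B^\circ)$. By Lemma~\ref{lem:round}, it is within $O(H^{-1/2})$ of $(x^*,y^*)$.

Let $o$ be the difference between the largest and smallest entries of $A^\circ\bar y$. We ignore the bonus for a new column, which player 1 cannot influence. The equilibrium payoff of player 1 is then at most $W\bar x^\tr A^\circ\bar y+H^3+O(H^2)$. Mixtures of new rows cover a ball of radius $\Omega(1)$ around $\bar x$, so one of them earns at least
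\[
W\big(\bar x^\tr A^\circ\bar y+\Omega(o)\big)+H^3-O(H^2).
\]
Hence $Wo=O(H^2)$. It follows that every new row beats every old row by $H^3-O(H^2)>0$. The same argument applies to the columns.

\textbf{Step 5: decoding.} Let $(\bar p,\bar\mu)$ and $(\bar q,\bar\nu)$ be the means of $(p,\mu)$ and $(q,\nu)$ in the NE. By Step 4, $\bar\mu$ and $\bar\nu$ are $O(H^{3/2})$.

The vectors $A^\circ y^*$ and $(B^\circ)^\tr x^*$ are parallel to $\one$. Together with Step 2, this shows that each player's payoff on new strategies is the sum of three terms: $\Psi$, a function of $(\omega,\omega')$, and a function of the opponent's strategy. Fix the distribution of $\omega$ and the strategy of player 2. Up to a constant, a mixture of new rows with mean $(p,\mu)$ then earns
\[
\Psi(p,\mu,\bar q,\bar\nu)-\big(\mathbb{E}[\max\zeta]-\max\mathbb{E}[\zeta]\big).
\]
The term in parentheses is nonnegative by convexity.

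This term can be made zero for any mean $(p,\mu)$ with $\|\mu\|_\infty\le H^2/(2N+1)$. To see this, write
\[
\zeta=(\max\zeta)\one+\sum_i(\max\zeta-\zeta_i)(-\e_i).
\]
Placing the remaining weight on $0$ expresses $\zeta$ as an average of points of $H^2Z$. Since $\max(-\e_i)=0$, the average of their largest entries is $\max\zeta$. Represent $p'$ in the same way, and draw $p$, $p'$, $\zeta$ and $\omega$ independently.

No such deviation is profitable, so $(\bar p,\bar\mu)$ maximizes $\Psi(\cdot,\cdot,\bar q,\bar\nu)$ subject to $\|\mu\|_\infty\le H^2/(2N+1)$. For large $H$ this constraint is slack at $\bar\mu$. The function is concave in $(p,\mu)$, so the maximum is global. The same holds for player 2. By Step 1, the means give an NE of the four-agent game, and Proposition~\ref{prop:four} completes the proof.
\end{proof}

\end{document}
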